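# The Optimal Constant for Selecting a Hypothesis From an On-Line Learner

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that an arbitrary on-line algorithm, working with a loss in $[0,1]$, has average loss $M_n$ on $n$ independent and identically distributed (i.i.d.) examples. We show how to select one of its hypotheses whose risk, with probability at least $1-\delta$, is at most**

$$M_n+\sqrt{\frac{5\ln(1/\delta)}{2n}}+5\left(\frac{\ln(1/\delta)}{n}\right)^{2/3}.$$

**We also prove that no selection rule can lower the constant $5/2$, even in binary classification. This sharpens the bound $M_n+6\sqrt{\ln(2(n+1)/\delta)/n}$ of Cesa-Bianchi, Conconi, and Gentile to its optimal leading term. At high confidence, selecting a hypothesis therefore costs exactly $\sqrt5$ times as much as averaging costs under a convex loss.**

**A deterministic rule attains the same constant. For $M_n\le 1/2$, the leading term improves to $\sqrt{10M_n(1-M_n)\ln(1/\delta)/n}$, and this constant is optimal too.**

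***Index Terms*—Lower bounds, martingales, on-line learning, on-line to batch conversion, statistical learning theory.**

## I. Introduction

Let $Z^n=(Z_1,\dots,Z_n)$ be a sample of i.i.d. examples $Z_t=(X_t,Y_t)\in\mathcal X\times\mathcal Y$. A *hypothesis* is a map $h$ from $\mathcal X$ to a decision space $\mathcal D$. Given a loss $\ell:\mathcal D\times\mathcal Y\to[0,1]$, its *risk* is $\mathtt{risk}(h)=\mathbb E\,\ell(h(X),Y)$, where $(X,Y)$ is a fresh example. All maps are assumed to be measurable.

An *on-line algorithm* produces an *ensemble* $H_0,\dots,H_{n-1}$ of hypotheses, where $H_t$ is determined by $Z_1,\dots,Z_t$. Its average loss is

$$M_n=\frac1n\sum_{t=1}^n\ell(H_{t-1}(X_t),Y_t).$$

A *selection rule* receives the sample and the ensemble and returns one member $\widehat H$ of the ensemble. It may depend on the confidence parameter $\delta$ and, unless we say otherwise, may be randomized. We ask how small such a rule can make $\mathtt{risk}(\widehat H)-M_n$, with probability $1-\delta$, for all algorithms and distributions.

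For a convex loss one can average the ensemble instead. The Hoeffding–Azuma inequality, applied to increments with conditional range one, bounds the risk of the average by

$$M_n+\sqrt{\frac{\ln(1/\delta)}{2n}}\tag{1}$$

(see [1, Corollary 2] and [2]). For general bounded losses, Cesa-Bianchi, Conconi, and Gentile [1, Theorem 4] test each $H_t$ on the examples that follow it and minimize a penalized estimate. With probability at least $1-\delta$, their choice satisfies

$$\mathtt{risk}(\widehat H)\le M_n+6\sqrt{\frac1n\ln\frac{2(n+1)}\delta}.\tag{2}$$

An earlier conversion by Littlestone [3] treats mistake-bounded learners and uses a separate validation sample. The strongest published refinement of (2) that we know of is due to Cesa-Bianchi and Gentile [4]. At fixed confidence it reads

$$\mathtt{risk}(\widehat H)\le M_n+O\left(\sqrt{\frac{M_n\ln n}{n}}+\frac{(\ln n)^2}{n}\right).\tag{3}$$

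Other work bounds the average risk of the ensemble [5], the risk of averaged hypotheses [6], [7], or the expected risk of a randomly selected hypothesis [8]. These results do not determine how much must be lost in passing from (1) to a tail bound for a single hypothesis.

In this paper we show that the answer is a factor $\sqrt5$. Theorem 3 gives the upper bound stated in the abstract, for every $n$ and $\delta$, and Theorem 4 removes the randomization. Theorem 5 adapts the bound to small $M_n$ and removes both logarithmic factors from (3). Theorem 6 shows that the leading constants are optimal whenever $1\ll\ln(1/\delta)\ll nM_n$. Section III applies the bounds to the kernel Perceptron algorithm.

Several of our tools are known. Drawing a hypothesis at random to avoid a union bound is the idea behind single-draw PAC-Bayesian bounds [9], [10]. Products of bets are used for confidence bounds in [11], [12], and we estimate their logarithms as in [13]. We also use von Neumann's extraction of fair bits [14] and a standard change of measure, as in [15]. The new ingredients are a system of bets that accounts jointly for the fluctuations of $M_n$ and of the test errors, and a construction that matches it.

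## II. Risk Analysis for Selection Rules

Write $r_t=\mathtt{risk}(H_t)$ and $\ell_{t,s}=\ell(H_t(X_s),Y_s)$. Let $\mathbb E_s$ denote expectation given $Z_1,\dots,Z_{s-1}$, so that $\mathbb E_s\ell_{t,s}=r_t$ for $t<s$.

A *score* is a family $G=(G_0,\dots,G_{n-1})$ of nondecreasing functions $G_t:[0,1]\to[0,\infty)$, computed from the sample and the ensemble, such that

$$\mathbb E\sum_{t=0}^{n-1}G_t(r_t)\le1.\tag{4}$$

We write $|G|(\rho)=\sum_tG_t(\rho)$. A large value of $|G|(\rho)$ lets us find a hypothesis of risk at most $\rho$.

*Proposition 1:* Let $G$ be a score, let $\kappa\ge1$, and let $\rho\ge0$ be a statistic such that $|G|(\rho)\ge1/\delta$ whenever $\rho<1$. If $\rho<1$, draw an index $T$ with probabilities $q_t\le\kappa G_t(\rho)/|G|(\rho)$. Otherwise set $T=0$. Then $\mathbb P(r_T>\rho)\le\kappa\delta$.

*Proof:* If $r_t>\rho$, then $\rho<1$ and $q_t\le\kappa\delta G_t(\rho)\le\kappa\delta G_t(r_t)$. Sum over these $t$, take expectations, and apply (4). □

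Unless stated otherwise, we take $\kappa=1$ and return $\widehat H=H_T$.

### A. Risk Analysis for Bounded Losses

Our score has three parameters: a center $c\in[0,1/2]$, a stake $\mu>0$, and an accuracy $\eta\in(0,1)$. Set

$$b=1-2c,\qquad v_c(y)=c^2+by,\qquad K=\frac1{1-3\eta/4},$$

and, for $0\le t<n$,

$$\theta_t=2\mu\sqrt{\frac n{n-t}},\qquad a_t=\frac1{2\sqrt{n(n-t)}},\qquad\lambda_t=(n-t)\theta_t.$$

Note that $a_t\lambda_t=\mu$ and $\sum_ta_t\le1$. Let $0,\dots,N-1$ be the indices with $\theta_t\le\eta/2$, where possibly $N=0$. Then

$$n-N\le16\mu^2n/\eta^2.\tag{5}$$

We work with the set $I=\{0,\dots,N-1\}\cup\{*\}$. The extra index has $\theta_*=\lambda_*=0$ and $a_*=1-\sum_{t<N}a_t$. For $1\le s\le n$ and $t\in I$, define

$$d_s=\begin{cases}\mu(c-\ell_{s-1,s}),&s\le N,\\0,&\text{otherwise,}\end{cases}\qquad g_{t,s}=\begin{cases}\theta_t(c-\ell_{t,s}),&t\ne*,\ t<s,\\0,&\text{otherwise,}\end{cases}$$

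$$\bar g_s=\sum_{t\in I}a_tg_{t,s},\qquad F_{t,s}=g_{t,s}+d_s-\bar g_s,\qquad W_t=\prod_{s=1}^n(1+F_{t,s}).$$

One may view $W_t$ as the wealth of a gambler. The term $g_{t,s}$ bets that $H_t$ does well on later examples. The term $d_s-\bar g_s$, which all gamblers share, bets that the hypotheses do better on their next example than on the later ones. The conditional means of this shared bet sum to zero, whatever the risks are. At the same time, the $a$-weighted average of all the bets is $d_s$, which involves only the on-line loss.

Finally, define weights on $I$ by

$$w_t=a_t\left(1-\frac{Kb\theta_t}2\right)\quad(t<N),\qquad w_*=a_*+\Delta,\qquad\Delta=\frac{Kb}2\sum_{t<N}a_t\theta_t.$$

They form a probability vector, because $Kb\theta_t/2\le K\eta/4<1$. Put

$$G_t(\rho)=w_tW_te^{\lambda_t(\rho-c)}\quad(t<N),\qquad G_t=0\quad(t\ge N),\tag{6}$$

and then add the constant $w_*W_*$ to $G_0$. Computing $G$ takes $O(n^2)$ loss evaluations, as does the rule of [1]. Appendix A proves the following lemma.

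*Lemma 2:* The family $G$ is a score. Moreover, for every realization of the sample and every $\rho\in[M_n,1]$,

$$\frac1n\ln|G|(\rho)\ge\mu(\rho-M_n)-\frac{5\mu^2v_c(\rho)}{2(1-\eta)}-\frac{16\mu^3\rho}{\eta^2}.\tag{7}$$

The lemma also applies to any fixed block $Z_{m+1},\dots,Z_{m'}$ and the hypotheses $H_m,\dots,H_{m'-1}$. In that case $n$ and $M_n$ become the length and the average on-line loss of the block, all other hypotheses receive score zero, and (4) holds conditionally on $Z^m$.

We can now prove our main result. Let

$$\varphi(\xi)=\sqrt{5\xi/2}+5\xi^{2/3}.$$

*Theorem 3:* For every $n\ge1$ and $0<\delta<1$, there is a selection rule such that, for every on-line algorithm and every distribution,

$$\mathbb P\left(\mathtt{risk}(\widehat H)>M_n+\varphi\left(\frac{\ln(1/\delta)}n\right)\right)\le\delta.$$

*Proof:* Let $\xi=\ln(1/\delta)/n$ and $z=4\xi^{1/6}$. Use the score (6) with

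$$c=\frac12,\qquad\eta=\frac z{1+z},\qquad\mu=(1-\eta)\sqrt{8\xi/5},$$

and let $\rho=M_n+\varphi(\xi)$. Here $v_c\equiv1/4$, and

$$\begin{aligned}\frac\xi\mu+\frac{5\mu}{8(1-\eta)}+\frac{16\mu^2}{\eta^2}&=(2+z)\sqrt{\frac{5\xi}8}+\frac{128\xi}{5z^2}\\&=\sqrt{\frac{5\xi}2}+\left(\sqrt{10}+\frac85\right)\xi^{2/3}\le\varphi(\xi).\end{aligned}$$

If $\rho<1$, inequality (7) therefore gives $\ln|G|(\rho)\ge n\xi=\ln(1/\delta)$. Now apply Proposition 1. □

We have $\min\{1,\varphi(\xi)\}\le5\sqrt\xi$, as one sees by treating $\xi\le1/25$ and $\xi>1/25$ separately. Thus Theorem 3 improves (2) whenever (2) is nontrivial.

Scores can also be mixed. Let $M_{t,n}$ be the average on-line loss on $Z_{t+1},\dots,Z_n$, and fix a positive probability vector $\pi$. Take the score of Theorem 3 on each such suffix, with $\pi_t\delta$ in place of $\delta$, and give it weight $\pi_t$. Proposition 1 then yields, with probability at least $1-\delta$,

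$$\mathtt{risk}(\widehat H)\le\min_{0\le t<n}\left(M_{t,n}+\varphi\left(\frac{\ln(1/(\pi_t\delta))}{n-t}\right)\right).$$

For uniform $\pi$, this improves the bound of [1, Theorem 5].

The simplest deterministic rule returns a maximizer of $G_t(\rho)$. It satisfies Proposition 1 with $\kappa=n$. Tuned to $\delta/n$, it achieves the bound

$$M_n+\varphi\left(\frac{\ln(n/\delta)}n\right),\tag{8}$$

which still improves (2). By extracting the random bits from the sample, we can remove the remaining logarithm of $n$ as well. The proof is in Appendix B.

*Theorem 4:* There is a universal constant $C$ with the following property. For every $n\ge1$ and $0<\delta<1$, there is a deterministic selection rule such that, for every on-line algorithm and every distribution,

$$\mathbb P\left(\mathtt{risk}(\widehat H)>M_n+\sqrt{\frac{5\ln(4/\delta)}{2n}}+C\left(\frac{\ln(4/\delta)}n\right)^{2/3}\right)\le\delta.$$

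### B. Risk Analysis for Small On-Line Loss

Let $V(p)=p(1-p)$ for $0\le p\le1/2$, and $V(p)=1/4$ for $p\ge1/2$. This function is nondecreasing, concave, and 1-Lipschitz. For $p\in[0,1]$ we have $p/4\le V(p)\le p$, and $V(p)=v_c(p)$ with $c=\min\{p,1/2\}$.

*Theorem 5:* There is a universal constant $C$ with the following property. Let $n\ge1$, $0<\delta<1$, $0<\eta\le1/2$, and $\Lambda=\ln(8/(\eta\delta))$. There is a selection rule such that, for every on-line algorithm and every distribution, with probability at least $1-\delta$,

$$\mathtt{risk}(\widehat H)\le M_n+(1+6\eta)\sqrt{\frac{10V(M_n)\Lambda}n}+C\left(\sqrt{\frac{M_n}n}+\frac\Lambda{\eta^2n}\right).\tag{9}$$

With $\eta=1/2$, the bound is $M_n+O(\sqrt{M_n\Lambda/n}+\Lambda/n)$, which improves (3). When $1\ll\ln(1/\delta)\ll nM_n$, letting $\eta$ tend to zero slowly gives

$$M_n+(1+o(1))\sqrt{\frac{10V(M_n)\ln(1/\delta)}n}.$$

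The parameters of the score must now be tuned to $M_n$. A union bound over a geometric grid would cost an iterated logarithm. We avoid this cost by letting an initial segment of the sample set the weight of each grid point.

*Proof:* Note that $\Lambda>5/2$. For $j\ge0$, define

$$p_j=(1+\eta)^{-j},\qquad u_j=\sqrt{np_j},\qquad m_j=\left\lceil\frac{100(u_j+\Lambda)}{p_j}\right\rceil,\qquad\mu_j=\sqrt{\frac{2\Lambda}{5nV(p_j)}}.$$

Call $j$ *admissible* if $m_j<n$. There are finitely many such $j$, and each has $u_j\ge1$. For admissible $j$, let

$$A_j=\sum_{s\le m_j}\ell_{s-1,s},\qquad R_j=A_j/u_j.$$

Let $\widetilde G^j$ be the score (6) on the first $m_j$ examples, with parameters $(0,1/20,1/2)$. Let $G^j$ be the score on the remaining examples, with parameters $(\min\{p_j,1/2\},\mu_j,\eta)$. Define

$$G=\frac\eta8\left(\sum_j\frac{\widetilde G^j}{u_j}+\sum_{j:R_j\ge1}\frac{G^j}{R_j}\right),$$

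where both sums run over admissible indices.

We first check that $G$ is a score. Since $m_j$ is nondecreasing, $R_{j+1}\ge\sqrt{1+\eta}\,R_j$. Also, $u_j=\sqrt{1+\eta}\,u_{j+1}$. Hence each of $\sum_j1/u_j$ and $\sum_{j:R_j\ge1}1/R_j$ is at most

$$\frac1{1-(1+\eta)^{-1/2}}\le\frac4\eta.$$

The weight of $G^j$ is determined by $Z^{m_j}$, and $G^j$ satisfies (4) conditionally on $Z^{m_j}$. Thus $G$ satisfies (4).

Next we claim that $|G|(\rho)\ge1/\delta$ for every $\rho\in(0,1)$ with

$$n(\rho-M_n)\ge(1+\eta)^{3/2}\sqrt{10nV(\rho)\Lambda}+124\sqrt{n\rho}+\frac{52\Lambda}{\eta^2}.\tag{10}$$

Choose $j$ with $p_{j+1}<\rho\le p_j$. Then $V(p_j)\le(1+\eta)V(\rho)$ and $101u_j\le124\sqrt{n\rho}$, so (10) implies

$$n(\rho-M_n)\ge\frac{2(1+\eta)\Lambda}{\mu_j}+101(u_j+\Lambda)+\frac{26\Lambda}{\eta^2}.\tag{11}$$

The definition of $m_j$ gives

$$50(u_j+\Lambda)\le m_j\rho\le101(u_j+\Lambda).\tag{12}$$

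In particular, $m_j\rho<n\rho$, so $j$ is admissible.

If $R_j<1$, then $A_j<u_j\le m_j\rho$. Lemma 2 and (12) give

$$\ln|\widetilde G^j|(\rho)\ge\frac{0.59\,m_j\rho-A_j}{20}\ge u_j+\Lambda.$$

Therefore $|G|(\rho)\ge(\eta/8)e^\Lambda=1/\delta$.

If $R_j\ge1$, let $\Gamma=(n-m_j)\rho-(nM_n-A_j)$. By (11) and (12),

$$\Gamma\ge\frac{2(1+\eta)\Lambda}{\mu_j}+\frac{26\Lambda}{\eta^2}+A_j>0.$$

So Lemma 2 applies to $G^j$. Using $v_c(\rho)\le V(p_j)$ and $n\mu_j^2\rho\le8\Lambda/5$, we obtain

$$\ln|G^j|(\rho)\ge\mu_j\Gamma-\frac\Lambda{1-\eta}-\frac{26\mu_j\Lambda}{\eta^2}\ge\Lambda+\mu_jA_j\ge\Lambda+R_j.$$

The second inequality uses $1/(1-\eta)\le1+2\eta$, and the third uses $\mu_ju_j\ge\sqrt{2\Lambda/5}\ge1$. Again $|G|(\rho)\ge1/\delta$, which proves the claim.

Finally, take $\rho=M_n+\varepsilon$, where

$$(1-\eta)\varepsilon=(1+\eta)^{3/2}\sqrt{\frac{10V(M_n)\Lambda}n}+124\sqrt{\frac{M_n}n}+\left(\frac{52}{\eta^2}+\frac{130^2}{4\eta}\right)\frac\Lambda n.$$

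Replacing $M_n$ by $\rho$ in the first two terms on the right increases their sum by at most

$$130\sqrt{\frac{\varepsilon\Lambda}n}\le\eta\varepsilon+\frac{130^2\Lambda}{4\eta n}.$$

Hence $\rho$ satisfies (10), and Proposition 1 applies. Since $(1+\eta)^{3/2}/(1-\eta)\le1+6\eta$ for $\eta\le1/2$, we obtain (9). □

### C. A Matching Lower Bound

The constant $5$ has a simple interpretation. In units of the standard deviation of one loss, $M_n$ fluctuates by $1/\sqrt n$. The test error of $H_t$ fluctuates by $1/\sqrt{n-t}$, whose average over $t$ is about $2/\sqrt n$. Lemma 2 combines these two quantities as $\sqrt{1^2+2^2}$. We now prove that no rule does better, even one that inspects the hypotheses on the whole instance space.

*Theorem 6:* Let $\mathcal X=\mathbb N$ and $\mathcal D=\mathcal Y=\{-1,1\}$, with the 0–1 loss. Fix $0<c_0<\sqrt{10}$. Let $p=p_n\in(0,1/2]$ and $\delta=\delta_n$ be such that $L=\ln(1/\delta)$ satisfies $L\to\infty$ and $L/(np)\to0$. Then, for all sufficiently large $n$ and every selection rule, there are an on-line algorithm and a distribution for which, with probability greater than $\delta$, both

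$$p-4\sqrt{\frac{pL}n}\le M_n\le p\qquad\text{and}\qquad\mathtt{risk}(\widehat H)>M_n+c_0\sqrt{\frac{V(p)L}n}.$$

Taking $p=1/2$ shows that the constant $5/2$ in Theorems 3 and 4 is optimal. General $p$ shows that the constant $10$ in Theorem 5 is optimal at each of these levels of on-line loss.

*Proof:* Fix $\gamma\in(0,1)$ and an integer $J$ such that

$$\left(1-\frac2{\sqrt J}\right)\sqrt{10(1-\gamma)}\ge c_0,\qquad(1-\gamma)\left(1+\frac1{\sqrt J}\right)\le1-\frac\gamma2.$$

Split $\{1,\dots,n\}$ into $J$ consecutive blocks whose lengths differ by at most one. Set

$$\alpha=\sqrt{\frac{2(1-\gamma)V(p)L}{5n}},\qquad\varepsilon_j=2\alpha\sqrt{\frac J{J-j+1}}\quad(1\le j\le J).$$

All these numbers are $o(p)$. For $1\le\tau\le J$, define $q^\tau\in(0,1)^J$ by $q^\tau_\tau=p$ and $q^\tau_j=p-\varepsilon_j$ for $j\ne\tau$.

*Step 1: The algorithm and the distributions.* Let $S$ be a large integer. Draw independent uniformly random functions $f_1,\dots,f_J:\{1,\dots,S\}\to\{-1,1\}$. Throughout block $j$, the algorithm predicts with the hypothesis $h_j$ that equals $1$ on instances seen in earlier blocks and on instances above $S$, and equals $f_j$ elsewhere.

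For $x\le S$, let $e(x,y)\in\{0,1\}^J$ have coordinates $\mathbb 1\{f_j(x)\ne y\}$. Given $\tau$, put

$$\omega(e)=2^J\prod_{j=1}^J(q_j^\tau)^{e_j}(1-q_j^\tau)^{1-e_j},\qquad\Omega=\frac1{2S}\sum_{x\le S}\sum_y\omega(e(x,y)).$$

The $\tau$th distribution gives the example $(x,y)$ probability $\omega(e(x,y))/(2S\Omega)$.

Keep $n$ fixed and let $S\to\infty$. The function $\omega$ is bounded above and away from zero, so the largest atom tends to zero. By the law of large numbers, $\Omega\to1$ and $\mathtt{risk}(f_\tau)\to p$ in probability. As $h_\tau$ differs from $f_\tau$ on at most $n$ instances of the support, also $\mathtt{risk}(h_\tau)\to p$ in probability.

The joint law of $(f_1,\dots,f_J,Z^n)$ has density $\Omega^{-n}\prod_s\omega(e(Z_s))$ with respect to the uniform law. This density is bounded uniformly in $S$. Under the uniform law, the instances $X_s$ are distinct with probability tending to one. Hence the joint law is at vanishing total variation distance from the law $\mathbb P_\tau$ under which the following objects are independent:

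- the sample, which has uniformly random distinct instances and uniform labels;
- the values of the $f_j$ outside the sample, which are uniform;
- the variables $e_{j,s}=\mathbb 1\{f_j(X_s)\ne Y_s\}$, which are independent Bernoulli variables with means $q_j^\tau$.

Fix $S$ so large that, for every $\tau$, this distance is less than $\delta/2$, and $\mathtt{risk}(h_\tau)\ge p-\alpha/\sqrt J$ except with probability less than $\delta/2$.

Let $U$ consist of the first two objects in the list. Its law does not depend on $\tau$. Let $E$ be the array of those $e_{j,s}$ for which $s$ lies in block $j$ or later. Because $h_j$ erases the values of $f_j$ on earlier blocks, the entire input of the selection rule is, under $\mathbb P_\tau$, a function of $(U,E)$. Moreover, $M_n$ is a function of $E$.

*Step 2: A reference law.* Let $\mathbb Q$ be the following law of $(U,E)$. The variable $U$ is distributed as before and is independent of $E$. The entries $e_{j,s}$ are independent Bernoulli variables, with mean $p-\varepsilon_j-\alpha$ for $s$ in block $j$ and mean $p-\varepsilon_j$ for later $s$.

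We now let $n\to\infty$. The estimates in this step involve only $E$, so they are uniform over $S$ and over selection rules. The average $\bar\varepsilon$ of the $\varepsilon_j$ lies between $4\alpha(1-1/\sqrt J)$ and $4\alpha$. Under $\mathbb Q$, the statistic $M_n$ has mean $p-(1+o(1))(\alpha+\bar\varepsilon)$ and variance at most $p/n=o(\alpha^2)$. Thus, with $\mathbb Q$-probability tending to one,

$$p-6\alpha\le M_n\le p-5\alpha\left(1-\frac1{\sqrt J}\right).\tag{13}$$

The squared differences between the means of the entries of $E$ under $\mathbb Q$ and under $\mathbb P_\tau$ sum to

$$(1+o(1))\frac nJ\left[(J-1)\alpha^2+(\alpha+\varepsilon_\tau)^2+(J-\tau)\varepsilon_\tau^2\right]\le(1+o(1))\,5n\alpha^2\left(1+\frac1{\sqrt J}\right).$$

Suppose that $u$ and $u'$ are both $p(1+o(1))$. By Taylor's formula, the log-likelihood ratio of Bernoulli$(u)$ to Bernoulli$(u')$ has, under the former law, mean $(1+o(1))(u-u')^2/(2V(p))$ and variance $O((u-u')^2/V(p))$. Viewing $\mathbb P_\tau$ as a law of $(U,E)$, we conclude that $\ln(d\mathbb Q/d\mathbb P_\tau)$ has $\mathbb Q$-mean at most $(1-\gamma/2+o(1))L$ and variance $O(L)$. By Chebyshev's inequality, with $\mathbb Q$-probability tending to one,

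$$\ln\frac{d\mathbb Q}{d\mathbb P_\tau}\le\left(1-\frac\gamma3\right)L\qquad\text{for all }\tau.\tag{14}$$

*Step 3: Change of measure.* Given a selection rule, there is a $\tau$ such that the rule returns $h_\tau$ with $\mathbb Q$-probability at least $1/J$. For large $n$, this happens together with (13) and (14) with $\mathbb Q$-probability at least $1/(2J)$. The $\mathbb P_\tau$-probability of the same event is at least

$$\frac1{2J}e^{-(1-\gamma/3)L}\ge2\delta.$$

By the choice of $S$, in the actual experiment there is probability greater than $\delta$ that (13) holds and $\mathtt{risk}(\widehat H)\ge p-\alpha/\sqrt J$. On this event,

$$\mathtt{risk}(\widehat H)-M_n>5\alpha\left(1-\frac2{\sqrt J}\right)\ge c_0\sqrt{\frac{V(p)L}n}.$$

Also, $6\alpha\le4\sqrt{pL/n}$. The probability just bounded is an average over $f_1,\dots,f_J$, so it exceeds $\delta$ for some fixed choice of these functions. This choice determines the algorithm and the distribution. □

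In [1], an on-line algorithm computes $H_t$ from $H_{t-1}$ and $Z_t$ alone. The algorithm above can be put in this form by recording the past examples in the values of $H_t$ on instances above $S$. This changes no risk and gives the selection rule no new information.

## III. Applications

Theorems 3–5 give bounds that are nondecreasing in $M_n$, so any pointwise bound on $M_n$ can be substituted into them. Consider binary classification with the 0–1 loss and a kernel $\mathcal K$ with reproducing kernel Hilbert space $\mathcal H_{\mathcal K}$. The kernel Perceptron algorithm predicts with the sign of a function that is initially zero, and adds $Y_t\mathcal K(X_t,\cdot)$ to this function after each mistake. Let $\mathcal M$ be the set of mistaken rounds, and define

$$D_{\gamma,n}(f)=\frac1n\sum_{t=1}^n\max\left\{0,1-\frac{Y_tf(X_t)}\gamma\right\},$$

$$B_n=\inf_{f\in\mathcal H_{\mathcal K}:\|f\|\le1}\ \inf_{\gamma>0}\left(D_{\gamma,n}(f)+\frac1{\gamma n}\sqrt{\sum_{t\in\mathcal M}\mathcal K(X_t,X_t)}\right).$$

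*Corollary 7:* Applied to the kernel Perceptron ensemble, the rule of Theorem 3 satisfies

$$\mathtt{risk}(\widehat H)\le B_n+\varphi\left(\frac{\ln(1/\delta)}n\right)$$

with probability at least $1-\delta$. With the same probability, the rule of Theorem 5 satisfies (9) with $B_n$ in place of $M_n$.

*Proof:* We recall the classical argument that $M_n\le B_n$. Let $\psi=\sum_{t\in\mathcal M}Y_t\mathcal K(X_t,\cdot)$. An update on round $t$ increases the squared norm by at most $\mathcal K(X_t,X_t)$. Hence, for $\|f\|\le1$,

$$\gamma\left(|\mathcal M|-nD_{\gamma,n}(f)\right)\le\langle f,\psi\rangle\le\|\psi\|\le\sqrt{\sum_{t\in\mathcal M}\mathcal K(X_t,X_t)}.$$

Since $|\mathcal M|=nM_n$, the claim follows. □

This sharpens [1, Theorem 6] while keeping its tradeoff between hinge loss and margin. In the same way, Theorem 3 replaces the confidence term in the spectral bound for the second-order Perceptron algorithm [1, Theorem 7] by $\varphi(\ln(1/\delta)/n)$.

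## IV. Conclusion and Open Problems

We have determined the leading term of the best risk tail bound, in terms of $M_n$, for a hypothesis selected from an arbitrary on-line ensemble. To guarantee a small gap between risk and on-line loss at high confidence, selection needs asymptotically five times as many examples as the averaging bound (1), and this many suffice.

The lower bound concerns rules that return a member of the ensemble, in the regime $1\ll\ln(1/\delta)\ll nM_n$. We do not claim that the lower order terms are optimal, and we have not tried to make the constants $C$ in Theorems 4 and 5 small. It remains open to find the best constant at a fixed $\delta$, and the exact tradeoff when $\ln(1/\delta)$ is comparable to $nM_n$.

## Appendix A
## Proof of Lemma 2

We first bound the bets from below. If $N\ge1$, then $2\mu=\theta_0\le\eta/2$, so $d_s\ge-\eta/4$. If $N=0$, then $d_s=0$. All the $g_{t,s}$, and hence their average $\bar g_s$, lie in the interval $[-(1-c)\eta/2,\,c\eta/2]$. Therefore

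$$F_{t,s}\ge-3\eta/4>-1.\tag{15}$$

In particular, each $G_t$ is nonnegative and nondecreasing.

*The expectation bound.* For $t<N$, we have $\sum_s\mathbb E_sg_{t,s}=\lambda_t(c-r_t)$. Since $a_t\lambda_t=\mu$,

$$\sum_{s=1}^n\mathbb E_s\bar g_s=\mu\sum_{t<N}(c-r_t)=\sum_{s=1}^n\mathbb E_sd_s.$$

Thus $\sum_s\mathbb E_sF_{t,s}$ equals $\lambda_t(c-r_t)$ for $t<N$, and equals zero for $t=*$. Each $F_{t,s}$ is determined by $Z^s$, and

$$\mathbb E_s\left[(1+F_{t,s})e^{-\mathbb E_sF_{t,s}}\right]=(1+\mathbb E_sF_{t,s})e^{-\mathbb E_sF_{t,s}}\le1.$$

The product over $s$ of the nonnegative factors in brackets therefore has expectation at most one. That is, $\mathbb E[W_te^{\lambda_t(r_t-c)}]\le1$ for $t<N$, and $\mathbb EW_*\le1$. Averaging with the weights $w_t$ proves (4).

*The pointwise bound.* Unless indicated otherwise, sums over $t$ now run over $I$. By Jensen's inequality,

$$\ln|G|(\rho)\ge(\rho-c)\sum_tw_t\lambda_t+\sum_{s=1}^n\sum_tw_t\ln(1+F_{t,s}).\tag{16}$$

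For $y\ge-3\eta/4$,

$$y-\ln(1+y)=\int_0^y\frac u{1+u}\,du\le\frac{Ky^2}2.\tag{17}$$

Fix $s$. The definition of $w$ gives

$$\sum_tw_tF_{t,s}=d_s-\frac{Kb}2\sum_ta_t\theta_tg_{t,s}.$$

Since $w_t\le a_t$ for $t\ne*$, and $F_{*,s}=d_s-\bar g_s$,

$$\begin{aligned}\sum_tw_tF_{t,s}^2&\le\sum_ta_tF_{t,s}^2+\Delta(d_s-\bar g_s)^2\\&=d_s^2+\sum_ta_tg_{t,s}^2-\bar g_s^2+\Delta(d_s-\bar g_s)^2\\&\le\frac{d_s^2}{1-\Delta}+\sum_ta_tg_{t,s}^2.\end{aligned}$$

The last step uses $\max_y\{\Delta(d-y)^2-y^2\}=\Delta d^2/(1-\Delta)$, valid for $0\le\Delta<1$. From $\Delta\le K\eta/4$ we get $K\le K/(1-\Delta)\le1/(1-\eta)$. Combining these facts with (15) and (17),

$$\sum_tw_t\ln(1+F_{t,s})\ge d_s-\frac{d_s^2}{2(1-\eta)}-\frac K2\sum_ta_t\left(g_{t,s}^2+b\theta_tg_{t,s}\right).\tag{18}$$

For $y\in[0,1]$ we have $(c-y)^2\le v_c(y)$, and so $(c-y)^2+b(c-y)\le v_c(c)$. Hence $g_{t,s}^2+b\theta_tg_{t,s}$ is at most $\theta_t^2v_c(c)$ when $t<\min\{s,N\}$, and it vanishes otherwise. Let

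$$Q=\sum_{t<N}a_t(n-t)\theta_t^2=4\mu^2n\sum_{t<N}a_t\le4\mu^2n.$$

Then $\sum_tw_t\lambda_t=N\mu-KbQ/2$. Sum (18) over $s$, insert the result in (16), and use $v_c(c)+b(\rho-c)=v_c(\rho)$. This gives

$$\ln|G|(\rho)\ge\mu\left(N\rho-\sum_{s\le N}\ell_{s-1,s}\right)-\frac{\sum_sd_s^2}{2(1-\eta)}-\frac{KQ}2v_c(\rho).$$

By (5), the first term is at least $n\mu(\rho-M_n)-16n\mu^3\rho/\eta^2$. Since $v_c$ is affine, nonnegative, and nondecreasing on $[0,1]$,

$$\sum_sd_s^2\le n\mu^2v_c(M_n)\le n\mu^2v_c(\rho).$$

Finally, $KQ\le4n\mu^2/(1-\eta)$. These three estimates prove (7). □

## Appendix B
## Proof of Theorem 4

Let $L=\ln(4/\delta)>1$. Since risks are at most one, by enlarging $C$ we may assume that $n$ exceeds any given universal constant.

If $L\ge n^{1/6}$, use the deterministic rule of (8). For large $n$, its excess over $M_n$ is at most

$$\varphi\left(\frac{L+\ln n}n\right)\le\sqrt{\frac{5L}{2n}}+\frac{\ln n}{\sqrt{nL}}+5\left(\frac{2L}n\right)^{2/3}.$$

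The middle term is at most $(L/n)^{2/3}$, because $\ln n\le n^{1/36}\le L^{7/6}n^{-1/6}$.

Now assume $L<n^{1/6}$. Set $k=\lceil n^{1/3}\rceil$, $m=n-2k$, and $\rho=M_m+\varphi(L/m)$. We have $M_m\le M_n+2k/n$ and $\varphi(L/m)\le(n/m)\varphi(L/n)$, so

$$\rho\le M_n+\varphi(L/n)+O(n^{-2/3}).$$

It therefore suffices to select $T$ with $\mathbb P(r_T>\rho)\le\delta$. If $\rho\ge1$, we return $H_0$. Otherwise we proceed as follows.

*Extracting bits.* Associate with an example $(x,y)$ its loss vector $(\ell(H_t(x),y))_{t<m}$. Group the last $2k$ examples into $k$ pairs. Each pair with unequal loss vectors yields one bit, which records whether the first vector is lexicographically smaller. Given $Z^m$ and the set of unequal pairs, these bits are independent and fair, by symmetry. Let $B=\lceil\log_2n\rceil$.

*The rule when there are at least $B$ bits.* Let $p_0,\dots,p_{m-1}$ be the selection probabilities of Theorem 3 on $Z^m$, with $\delta/4$ in place of $\delta$. Since

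$$\sum_{t<m}\lfloor2^{B+1}p_t\rfloor\ge2^{B+1}-m\ge2^B,$$

we can compute from them a probability vector $q$ whose entries are multiples of $2^{-B}$ and satisfy $q_t\le2p_t$. Use the first $B$ bits to draw $T$ from $q$. By Proposition 1 with $\kappa=2$, the probability that this case occurs and $r_T>\rho$ is at most $\delta/2$.

*The rule when there are fewer than $B$ bits.* Here we use a penalized estimate in the manner of [1]. Set

$$\zeta=n^{-1/12},\qquad\Lambda=L+\ln(2n),\qquad\beta(j)=\sqrt{\frac{\zeta\Lambda}j}+\frac\Lambda j.$$

Let $\hat r_t$ be the average of $\ell_{t,s}$ over $t<s\le m$, and choose $T<m$ to minimize $\hat r_t+\beta(m-t)$.

To analyze this case, let $\chi$ be the probability, given $Z^m$, that a pair has unequal loss vectors. If $\chi>\zeta$, the number of bits is conditionally binomial with mean at least $n^{1/4}\ge2B$. By the Chernoff bound, the probability that $\chi>\zeta$ and there are fewer than $B$ bits is at most $e^{-n^{1/4}/8}\le\delta/4$.

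If $\chi\le\zeta$, then for every $t<m$ the variance $\sigma_t^2$ of the loss of $H_t$ on a fresh example is at most $\zeta/2$. We use Bernstein's inequality for martingales [16] in the following form. If $j$ martingale differences are bounded by one in absolute value and have conditional variances at most $\zeta/2$, then their average exceeds $\beta(j)$ in absolute value with probability at most $2e^{-\Lambda}$.

Apply this inequality to the variables $(r_t-\ell_{t,s})\mathbb 1\{\sigma_t^2\le\zeta/2\}$, once for each fixed $t<m$ with $t<s\le m$, and once along $t=s-1$ with $s\le m$. These are martingale differences because $\sigma_t^2$ is determined by $Z^t$. There are $m+1\le n$ applications. So, outside an event of probability at most $2ne^{-\Lambda}=\delta/4$, the condition $\chi\le\zeta$ implies

$$\begin{aligned}r_T&\le\min_{t<m}\left(r_t+2\beta(m-t)\right)\\&\le M_m+\beta(m)+\frac2m\sum_{j=1}^m\beta(j)\\&\le M_m+5\sqrt{\frac{\zeta\Lambda}m}+\frac{3\Lambda(1+\ln m)}m.\end{aligned}$$

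Uniformly over $1<L<n^{1/6}$, we have $\zeta\Lambda=o(L)$ and $\Lambda\ln n=o(\sqrt n)$. For large $n$, the last expression is therefore at most $M_m+\sqrt{L/m}\le\rho$.

The three failure probabilities sum to at most $\delta/2+\delta/4+\delta/4=\delta$. □
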